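# Identifying the state of a LCFS-PR M/G/1 queue from its externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a customer with service demand $x$ joins a stable LCFS-PR $M/G/1$ queue which holds $N\ge2$ customers. His externalities are the total delay that he causes them. Their distribution depends on the *state*, i.e., the ordered remaining service times of the $N-1$ customers who were already waiting. We prove that these distributions, given for all $x>0$, determine every state up to reversal if and only if $N$ is $8$, a prime, or twice a prime. We also prove that no number of moments which is fixed independently of $N$ determines the distributions, even when the moments are given for all $x$. On the other hand, $O(\sqrt{N\log N})$ moments suffice whenever they are finite.

**AMS Subject Classification (MSC2020):** 60K25, 60E10, 11C08, 68R15.

## 1 Introduction

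### 1.1 Externalities in queues

A customer who enters a congested system delays other customers. Since the work of Naor [9], tolls have been a standard way to make him take this loss into account. The loss itself is a random variable, called the *externalities*. Haviv and Ritov [4] computed its expectation under several disciplines, and its distribution was studied in [7, 8].

Jacobovic and Levering [6] considered a manager who cannot store the remaining service times, and asked how small the externalities variance can be given what he does know. Their problem arises because the externalities depend on the hidden service times. This paper asks the inverse question: can these service times be recovered from the externalities?

### 1.2 The LCFS-PR M/G/1 model

Customers arrive at a single server according to a Poisson process with rate $\lambda>0$. Service demands are iid, independent of the arrivals and not identically zero, with moments $\mu_1,\mu_2,\ldots$. We assume that $\rho\equiv\lambda\mu_1<1$. The discipline is preemptive-resume last-come, first-served (LCFS-PR).

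At time zero the system holds $N\equiv n+1\ge2$ customers $c_1,\ldots,c_{n+1}$, listed in order of arrival, with positive remaining service times $v_1,\ldots,v_{n+1}$. A tagged customer with demand $x>0$ then arrives. His externalities are the total time that $c_1,\ldots,c_{n+1}$ would save if his demand were zero.

Their distribution does not involve $v_{n+1}$. We therefore call $\boldsymbol v=(v_1,\ldots,v_n)\in(0,\infty)^n$ the *state*, and denote the externalities by $\mathcal E(\boldsymbol v,x)$. In this notation, the moment formulae of [7], which are rederived in Section 2, read

$$
E\mathcal E(\boldsymbol v,x)=\frac{Nx}{1-\rho},\qquad
\operatorname{Var}\mathcal E(\boldsymbol v,x)=\frac{\lambda\mu_2}{(1-\rho)^3}\Big[Nx+2\sum_{1\le k\le\ell\le n}\Big(x-\sum_{i=k}^{\ell}v_i\Big)^+\Big]. \tag{1}
$$

The double sum is the function which is minimized in [6].

### 1.3 Problem statement

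Assume that the system quotes, for each possible demand $x$, the distribution of the resulting externalities. By (1), the quotes disclose $N$. We ask whether they disclose the state.

**Definition 1.** Two states $\boldsymbol u,\boldsymbol v\in(0,\infty)^n$ are *indistinguishable* if $\mathcal E(\boldsymbol u,x)$ and $\mathcal E(\boldsymbol v,x)$ have the same distribution for every $x>0$. When $\mu_r<\infty$, they are *$r$-indistinguishable* if the first $r$ moments agree for every $x>0$.

We shall see that $\boldsymbol v$ is always indistinguishable from its reversal $\boldsymbol v^*\equiv(v_n,\ldots,v_1)$. This leaves two questions:

1. For which $N$ is reversal the only ambiguity?
2. Does the variance, or some fixed number of moments, carry the same information as the distributions?

### 1.4 Combinatorial version

Put $s_0\equiv0$ and $s_i\equiv v_1+\cdots+v_i$. Arrange the consecutive sums in a triangle, as in [6]. For $1\le j\le n$, its $j$-th *row* is the multiset

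$$
R_j(\boldsymbol v)\equiv\{s_{i+j}-s_i\ ;\ 0\le i\le n-j\}.
$$

By (1), the variance records the union of the rows. Lemma 1 below shows that the distributions record each row separately, and nothing more. These two kinds of data have familiar interpretations.

**Turnpike problem.** View $s_0,\ldots,s_n$ as exits on a highway. The variance lists the distances between all pairs of exits. The distributions attach to each distance the number of exits passed on the way.

**Mass spectrometry.** View $v_1,\ldots,v_n$ as the masses of the monomers in a polymer. The distributions list the length and the total mass of every contiguous fragment.

### 1.5 Additional related literature

Sets with equal distance multisets are called homometric. Rosenblatt and Seymour [11] described them through polynomial factorization; see also [12]. Reconstruction of increasing sequences from consecutive sums is treated in [5].

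The closest work is that of Acharya, Das, Milenkovic, Orlitsky and Pan [1]. They proved that all strings of length $n$ are determined up to reversal by the *compositions* of their substrings if and only if $n+1$ is $8$, a prime, or twice a prime. They also found the largest number of confusable binary strings when $n+1$ is a prime power or twice a prime power, and conjectured a formula for all $n$.

Their model, like later ones [3, 10], assumes that the number of occurrences of each letter in a fragment is observed. The queue does not supply this information. For example, the fragments $(1,3)$ and $(2,2)$ contribute the same entry to $R_2$.

The arithmetic condition in Theorem 1 is thus the one found in [1]. We also take from [1, 11] the polynomial encoding, the product construction and the factorization argument. For prime $N$, the irreducibility proof of [1] could be adapted to our data. We use a different argument, which covers all three cases and needs much less information.

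### 1.6 Contribution and paper organization

Theorem 1 answers the first question for arbitrary positive real service times. It also strengthens the uniqueness theorem of [1]: compositions can be replaced by lengths and masses, and for rational masses two numbers per row suffice.

Theorem 2 gives the largest number of indistinguishable states when $N$ is a prime power or a product of two primes. For two distinct odd primes, this proves a case of the conjecture in [1] which appears to be new.

Theorem 3 answers the second question in the negative. The number of moments required grows at least logarithmically along a sequence of values of $N$. It is at most $O(\sqrt{N\log N})$, provided that these moments are finite.

Section 2 contains the reduction to the combinatorial version. Sections 3 and 4 treat distributions and moments, respectively. Section 5 discusses what remains open.

## 2 Combinatorial reduction

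For two states $\boldsymbol u,\boldsymbol v$ and $d>0$, let $h_d(y)$ be the polynomial whose coefficient of $y^j$ is the multiplicity of $d$ in $R_j(\boldsymbol v)$ minus its multiplicity in $R_j(\boldsymbol u)$.

**Lemma 1.**

1. The states are indistinguishable if and only if $R_j(\boldsymbol u)=R_j(\boldsymbol v)$ for all $j$, i.e., $h_d=0$ for all $d$.
2. Let $r\ge2$ and $\mu_r<\infty$. The states are $r$-indistinguishable if and only if $(y-1)^{r-1}$ divides every $h_d(y)$.

**Proof:** We use a compound Poisson representation, as in [7]. Let $T(t)$ be the first time at which the elapsed time exceeds the work arriving after time zero by $t$. It is classical that $T(t)-t$ is a compound Poisson process with rate $\lambda$, whose jumps are distributed as a busy period $B$. Moreover, $EB^r<\infty$ when $\mu_r<\infty$.

For $0\le i\le n$, put $\tau_i\equiv v_{i+1}+\cdots+v_{n+1}$ and $I_i\equiv(\tau_i,\tau_i+x]$. Customer $c_{i+1}$ leaves at $T(\tau_i+x)$, and would leave at $T(\tau_i)$ without the tagged demand. Hence

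$$
\mathcal E(\boldsymbol v,x)=\int K(t)\,dT(t),\qquad K\equiv\sum_{i=0}^n\mathbf 1_{I_i}.
$$

For $1\le k\le N$, let $\ell_k$ be the length of the set $\{K=k\}$. Then $\mathcal E(\boldsymbol v,x)-Nx$ is compound Poisson with Lévy measure

$$
\lambda\sum_{k=1}^N\ell_k\,P(kB\in\cdot\,,\ B>0). \tag{2}
$$

The indices $i$ for which $t\in I_i$ are consecutive. So exactly $(K(t)-j)^+$ indices satisfy $t\in I_i\cap I_{i+j}$. Integration over $t$ gives

$$
\sum_{k=1}^N(k-j)^+\ell_k=f_j(x)\equiv\sum_{d\in R_j(\boldsymbol v)}(x-d)^+,\qquad 1\le j\le n. \tag{3}
$$

Together with $\sum_kk\ell_k=Nx$, this is an invertible triangular system for $\ell_1,\ldots,\ell_N$. Thus the rows determine the distributions.

Conversely, the distribution determines (2), and hence its Mellin transform

$$
\lambda\,E[B^{\mathrm i\theta};B>0]\sum_{k=1}^N\ell_kk^{\mathrm i\theta},\qquad\theta\in\mathbb R.
$$

The expectation is nonzero near $\theta=0$, and the functions $k^{\mathrm i\theta}$ are linearly independent on every interval. So the distribution determines every $\ell_k$, and hence every $f_j(x)$. The functions $x\mapsto(x-d)^+$, $d>0$, are linearly independent, so $f_j(\cdot)$ determines $R_j(\boldsymbol v)$. This proves the first statement.

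For $m\ge2$, put $\delta_m(j)\equiv(j+1)^m-2j^m+(j-1)^m$. Comparing second differences shows that $k^m=k+\sum_{j\ge1}\delta_m(j)(k-j)^+$ for all integers $k\ge0$. By (2) and (3), the $m$-th cumulant of $\mathcal E(\boldsymbol v,x)$ is

$$
\lambda EB^m\Big[Nx+\sum_{j=1}^n\delta_m(j)f_j(x)\Big].
$$

The mean is $Nx(1+\lambda EB)$, which does not depend on the state. Each $\delta_m$ has degree exactly $m-2$, so $\delta_2,\ldots,\delta_r$ span the polynomials of degree at most $r-2$. Therefore the first $r$ cumulants agree for all $x$ if and only if the coefficient sequence of each $h_d$ annihilates these polynomials. This means that $h_d$ vanishes to order at least $r-1$ at $y=1$. ∎

In particular, neither relation depends on $\lambda$ or on the service distribution, and $\boldsymbol v^*$ is indistinguishable from $\boldsymbol v$.

Integer states are conveniently encoded in the unique factorization domain $\mathbb Z[y^{\pm1},z^{\pm1}]$. For $P$ in this ring, write $\bar P(y,z)\equiv P(1/y,1/z)$ and $|P|^2\equiv P\bar P$. A set of integers $S=\{s_0<\cdots<s_n\}$ represents the state formed by its consecutive gaps, and we put

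$$
P_S\equiv\sum_{i=0}^ny^iz^{s_i}.
$$

If $S$ and $S'$ represent $\boldsymbol v$ and $\boldsymbol u$, then

$$
D(S,S')\equiv|P_S|^2-|P_{S'}|^2=\sum_{d>0}\big[h_d(y)z^d+h_d(1/y)z^{-d}\big]. \tag{4}
$$

Thus the states are indistinguishable if and only if $D(S,S')=0$. They are $r$-indistinguishable if and only if $(y-1)^{r-1}$ divides $D(S,S')$.

## 3 Identification from the distributions

One more definition is needed for the results of this section.

**Definition 2.** Let $\nu(N)$ be the largest size of a set of mutually indistinguishable states in $(0,\infty)^{N-1}$. If $N=2^{e_0}p_1^{e_1}\cdots p_l^{e_l}$ with distinct odd primes $p_i$, put

$$
\kappa(N)\equiv\lfloor e_0/2\rfloor+e_1+\cdots+e_l.
$$

For $N\ge2$, note that $\kappa(N)\le1$ exactly when $N$ is $8$, a prime, or twice a prime.

**Theorem 1.** Let $N\ge2$.

1. The distributions of $\mathcal E(\boldsymbol v,x)$, $x>0$, determine every state $\boldsymbol v\in(0,\infty)^{N-1}$ up to reversal if and only if $N$ is $8$, a prime, or twice a prime.
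2. For these $N$, let $\boldsymbol u,\boldsymbol v$ be states with rational entries. If $R_j(\boldsymbol u)$ and $R_j(\boldsymbol v)$ have the same sum and the same sum of squares for each $j$, then $\boldsymbol u\in\{\boldsymbol v,\boldsymbol v^*\}$.

**Theorem 2.** For every $N\ge2$ we have $\nu(N)\ge2^{\kappa(N)}$. Equality holds if $N$ is a prime power or a product of two primes.

**Remark 1.** If the sums $v_i+v_j$, $i<j$, are distinct, then $R_1$ gives the entries and $R_2$ tells which are neighbours. So almost every state is determined up to reversal, whatever $N$ is. The difficulty comes from states with coincident sums, such as those of a system with integer service times.

**Remark 2.** Binary strings correspond to states with entries in $\{1,2\}$. When $N$ is a product of two distinct odd primes, the bounds in [1] place the largest number of confusable binary strings between $4$ and $8$. Theorem 2 shows that it is $4$, as conjectured there.

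### 3.1 Demonstration

The first ambiguity beyond reversal occurs at $N=9$. The states

$$
\boldsymbol v=(2,1,5,2,1,1,2,1),\qquad\boldsymbol u=(2,1,1,2,1,5,2,1)
$$

have equal rows. Subtracting the partial sums of $\boldsymbol u$ and of $\boldsymbol u^*$ from those of $\boldsymbol v$ gives, respectively,

$$
a=(0,0,0,4,4,4,0,0,0),\qquad b=(0,1,0,0,1,0,0,1,0).
$$

Both sequences are palindromes, and they depend on different ternary digits of the index. Now choose an index $I$ with $P(I=i)$ proportional to $y^i$. Its digits are independent, so $a_I$ and $b_I$ are uncorrelated for every $y>0$.

We show below that every ambiguity yields two nonconstant palindromes with this property. We then show that no such rational pair exists when $\kappa(N)\le1$.

### 3.2 Proofs

For a sequence $a=(a_0,\ldots,a_n)$, write $a(y)\equiv\sum_ia_iy^i$. Call it a *palindrome* if $a_i=a_{n-i}$ for all $i$. Let $ab$ denote the entrywise product, and put $J(y)\equiv1+y+\cdots+y^n$. We say that $a$ and $b$ are *uncorrelated* if

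$$
a(y)\,b(y)=J(y)\,(ab)(y). \tag{5}
$$

This condition is linear in each sequence. It is unaffected by adding a constant to either one.

**Lemma 2.** Assume that $R_j(\boldsymbol u)$ and $R_j(\boldsymbol v)$ have the same sum and the same sum of squares for each $j$. Let $s,t,t^*$ be the partial-sum sequences of $\boldsymbol v,\boldsymbol u,\boldsymbol u^*$. Then $a\equiv s-t$ and $b\equiv s-t^*$ are uncorrelated palindromes, and $a_0=b_0=0$.

**Proof:** The sum of $R_j(\boldsymbol v)$ equals $\sum_{i<j}(s_{n-i}-s_i)$; for binary strings, this use of row sums appears in [10]. Hence $\sum_{i<j}(a_{n-i}-a_i)=0$ for all $j$, so $a$ is a palindrome. Since $\boldsymbol u^*$ has the same rows as $\boldsymbol u$, the same holds for $b$.

Put $\gamma\equiv t+t^*$. Then $\gamma_i+\gamma_{n-i}=2t_n$ and $s+t=b+\gamma$. Equality of the sums of squares gives

$$
\sum_{i=0}^{n-j}(a_{i+j}-a_i)\big[(b_{i+j}-b_i)+(\gamma_{i+j}-\gamma_i)\big]=0.
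$$

The substitution $i\mapsto n-j-i$ changes the sign of $a_{i+j}-a_i$ and preserves $\gamma_{i+j}-\gamma_i$. So the terms containing $\gamma$ sum to zero.

With $k=n-j$, we have $a_{i+j}=a_{k-i}$ and $b_{i+j}=b_{k-i}$. What remains is therefore

$$
\sum_{i=0}^ka_ib_{k-i}=\sum_{i=0}^ka_ib_i,\qquad0\le k\le n-1.
$$

This also holds for $k=n$, because $b$ is a palindrome. Thus the two sides of (5) agree up to degree $n$. The coefficients of each side are symmetric about degree $n$, so (5) follows. ∎

**Lemma 3.** Let $N$ be a prime power or a product of two primes. If $a^1,\ldots,a^k\in\mathbb Q^N$ are pairwise uncorrelated nonconstant palindromes, then $k\le\kappa(N)$.

**Proof:** For a rational sequence $a$, let $\Sigma(a)$ be the set of divisors $m>1$ of $N$ such that the cyclotomic polynomial $\Phi_m$ does not divide $a(y)$. Since $\Phi_m$ is irreducible, $a(y)$ vanishes either at all primitive $m$-th roots of unity or at none.

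By Fourier inversion, $a$ minus its mean is a linear combination of sequences $(\omega^i)_i$, where $\omega$ has order in $\Sigma(a)$. In particular, $\Sigma(a)\neq\emptyset$ if $a$ is nonconstant. Since $J$ is the product of the $\Phi_m$ over all divisors $m>1$ of $N$, equation (5) gives

$$
\Sigma(a)\cap\Sigma(b)=\emptyset\quad\text{for uncorrelated rational }a,b. \tag{6}
$$

We subtract the mean from each of the given palindromes.

*An auxiliary sequence.* Suppose that $a$ is a rational palindrome with mean zero and $\Sigma(a)=\{2M\}$. Then $a_{i+M}=-a_i$. So $a=\sigma g$, where $\sigma_i\equiv(-1)^{\lfloor i/M\rfloor}$ and $g$ is $M$-periodic.

As $N/M$ is even, $\sigma_{n-i}=-\sigma_i$, and hence $g_{n-i}=-g_i$. Since $g\ne0$, it is nonconstant. Thus $\Sigma(g)$ is a nonempty set of divisors of $M$.

Let $b$ be a rational sequence which is uncorrelated with $a$. We claim:

- **(A)** If $b$ is $M$-periodic, then $g$ and $b$ are uncorrelated.
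- **(B)** If $M$ is a power of two, then $\Sigma(g)\cap\Sigma(b)=\emptyset$.

Multiplying an $M$-periodic sequence by $\sigma$ multiplies its polynomial by $(1-y^M)/(1+y^M)$. Apply this to $g$ and to $gb$, and cancel the common factor in (5). This proves (A).

For (B), put $g_\circ(y)\equiv\sum_{i<M}g_iy^i$, so that $a(y)/J(y)=(1-y)g_\circ(y)/(1+y^M)$. If $\zeta^M=1$ and $\zeta\ne1$, then (5) yields

$$
\tfrac12(1-\zeta)\,g_\circ(\zeta)\,b(\zeta)=\sum_{i=0}^nb_ia_i\zeta^i.
$$

The sequence $(a_i\zeta^i)_i$ changes sign under a shift by $M$. It is therefore a combination of sequences $(\omega^i)_i$ with $\omega^M=-1$. These $\omega$ have order $2M$, so $b(\omega)=0$ by (6), and the right-hand side vanishes. Since $g(\zeta)=(N/M)g_\circ(\zeta)$, we get $g(\zeta)b(\zeta)=0$. This proves (B).

*Case $N=p^e$, $p$ an odd prime.* There are $e$ divisors greater than one, so (6) gives $k\le e$.

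*Case $N=pq$, $p\ne q$ odd primes.* If $k\ge3$, then by (6) two of the sequences, say $a$ and $b$, satisfy $\Sigma(a)=\{p\}$ and $\Sigma(b)=\{q\}$. Then $\Phi_{pq}^2$ divides $a(y)b(y)$, so $\Phi_{pq}$ divides $(ab)(y)$.

However, $a$ is $p$-periodic and $b$ is $q$-periodic. For roots of unity $\xi,\eta$ of orders $p,q$, the Chinese remainder theorem gives $(ab)(\xi\eta)=a(\xi)b(\eta)/N\ne0$. This contradiction shows that $k\le2$.

*Case $N=2p$, $p$ an odd prime.* The polynomial of a palindrome of even length vanishes at $-1$. So if $k\ge2$, two of the sequences satisfy $\Sigma(a)=\{2p\}$ and $\Sigma(b)=\{p\}$. Apply (A) with $M=p$. Then $g$ and $b$ are uncorrelated, while $\Sigma(g)=\Sigma(b)=\{p\}$. This contradicts (6), so $k\le1$.

*Case $N=2^e$.* Whenever $\Sigma(a^i)$ is a singleton $\{2M_i\}$, let $g^i$ be the auxiliary sequence of $a^i$. The set $\Sigma(g^i)$ does not contain $2M_i$. By (B), it is also disjoint from $\Sigma(a^j)$ for every $j\ne i$.

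Suppose that both $g^i$ and $g^j$ are defined, with $i\ne j$. By (6) we may assume that $M_j<M_i$, so $a^j$ is $M_i$-periodic. By (A), $a^j$ and $g^i$ are uncorrelated. Applying (B) to $a^j$ gives $\Sigma(g^j)\cap\Sigma(g^i)=\emptyset$.

Hence all the sets $\Sigma(a^i)$ and $\Sigma(g^i)$ are pairwise disjoint. Each index $i$ accounts for at least two of the $e$ divisors greater than one, so $2k\le e$. ∎

**Proof of Theorems 1 and 2:**

*Step 1: the lower bound.* The case $N=2$ is trivial. For $N\ge3$, write $N=N_1\cdots N_k$ with $k=\kappa(N)$ and all $N_i\ge3$. Put $M_i\equiv\prod_{j<i}N_j$ and $L_i\equiv\prod_{j<i}(N_j+1)$.

For each $i$, choose $S_i$ to be either $\{0,2,3,\ldots,N_i\}$ or its mirror image $\{0,1,\ldots,N_i-2,N_i\}$. The sumset $S\equiv\sum_iL_iS_i$ is ordered lexicographically by its digits, so

$$
P_S(y,z)=\prod_{i=1}^kP_{S_i}(y^{M_i},z^{L_i}).
$$

Consequently, $|P_S|^2$ does not depend on the choices. The element $s_{M_i}$ of $S$ is $2L_i$ or $L_i$ according to the $i$-th choice. We obtain $2^k$ distinct indistinguishable states. This proves the inequality in Theorem 2 and the "only if" part of Theorem 1.

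*Step 2: rational states.* Under the assumptions of Theorem 1(2), suppose that $\boldsymbol u\notin\{\boldsymbol v,\boldsymbol v^*\}$. The palindromes $a,b$ of Lemma 2 are then nonzero and begin with zero, so they are nonconstant. Since $\kappa(N)\le1$, this contradicts Lemma 3.

*Step 3: real states.* Every state indistinguishable from $\boldsymbol v$ is a permutation of $\boldsymbol v$, because the first rows agree. Choose a $\mathbb Q$-linear functional $\pi$ on the rational span of $v_1,\ldots,v_n$ which separates their distinct values. After scaling, all $\pi(v_i)$ are integers. Choose an integer $w$ such that all $\pi(v_i)+w$ are positive.

Apply $\pi(\cdot)+w$ to each entry. This map is injective on the permutations of $\boldsymbol v$ and commutes with reversal. It transforms the $j$-th row by $d\mapsto\pi(d)+jw$, so it preserves indistinguishability. Together with Step 2, this proves Theorem 1. It also reduces the upper bound in Theorem 2 to integer states.

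*Step 4: the upper bound.* Let $P=\sum_iy^iz^{s_i}$ encode an integer state, with $s_0=0$. As a polynomial in $y$, it has constant coefficient $1$, and its leading coefficient is a unit. So $P=A_1\cdots A_l$, where the $A_i$ are irreducible and have the same two properties. Let $A_i^*$ be the associate of $\bar A_i$ which is normalized in this way. For $\Gamma\subseteq\{1,\ldots,l\}$, put

$$
Q_\Gamma\equiv\prod_{i\in\Gamma}A_i^*\prod_{i\notin\Gamma}A_i.
$$

By (4) and unique factorization, every indistinguishable state is encoded by some $Q_\Gamma$.

Conversely, every $Q_\Gamma$ encodes such a state. Each $A_i(y,1)$ divides $J$, so it is a product of cyclotomic polynomials other than $\Phi_1$. Hence $A_i^*(y,1)=A_i(y,1)$ and $Q_\Gamma(y,1)=J(y)$.

The squares of the integer coefficients of $Q_\Gamma$ sum to the constant term of $|Q_\Gamma|^2=|P|^2$, which is $N$. So each of $y^0,\ldots,y^n$ occurs in exactly one monomial, with coefficient $1$. Thus $Q_\Gamma=\sum_iy^iz^{s_i^\Gamma}$ for some sequence $s^\Gamma$. The coefficient of $y$ in $|Q_\Gamma|^2=|P|^2$ shows that $s^\Gamma$ is increasing. The reversed state corresponds to the complement of $\Gamma$.

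Differentiate $Q_\Gamma/P=\prod_{i\in\Gamma}(Q_{\{i\}}/P)$ with respect to $z$ at $z=1$, where every ratio equals one. This gives

$$
s^\Gamma=s+\sum_{i\in\Gamma}a^i,\qquad a^i\equiv s^{\{i\}}-s. \tag{7}
$$

For $i\notin\Gamma$, apply Lemma 2 to the states with partial sums $s^{\Gamma\cup\{i\}}$ and $s^\Gamma$. It shows that $a^i$ is a palindrome which begins with zero and is uncorrelated with

$$
\sum_{j\in\Gamma}a^j-\sum_{j\notin\Gamma\cup\{i\}}a^j.
$$

Subtracting the case $\Gamma=\emptyset$ from the case $\Gamma=\{j\}$ shows that $a^i$ and $a^j$ are uncorrelated. By Lemma 3, at most $\kappa(N)$ of the $a^i$ are nonzero. So (7) produces at most $2^{\kappa(N)}$ states. ∎

## 4 Identification from finitely many moments

We now turn to the second question.

**Theorem 3.** Let $r\ge2$ and assume that $\mu_r<\infty$.

1. If $N=k\cdot6^{r-1}$ for an integer $k\ge2$, there are two integer states which are $r$-indistinguishable but not indistinguishable.
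2. For $r=3$, such a pair exists for every $N\ge39$.
3. There is an absolute constant $C_0$ such that, if $r\ge C_0\sqrt{N\log N}$, any two $r$-indistinguishable states are indistinguishable.

**Remark 3.** For a prime $N\ge41$, the distributions determine every state up to reversal. By the second statement, the first three moments do not.

### 4.1 Demonstration

For $r=k=2$, the construction below gives

$$
\boldsymbol v=(1,2,1,2,2,1,2,1,1,5,2),\qquad\boldsymbol u=(2,1,2,2,1,2,1,1,2,5,1).
$$

The two triangles contain the same numbers, so the variances agree for every $x$. However, some numbers lie in different rows. For instance, $h_7(y)=y^3-y^5$. Its zero at $1$ is simple, so the third moments, when finite, differ for some $x$. Each further step of the construction raises the order of vanishing of (4) at $y=1$.

### 4.2 Proof

Both constructions use the identity

$$
|UA+VC|^2-|U\bar C+V\bar A|^2=\big(|U|^2-|V|^2\big)\big(|A|^2-|C|^2\big), \tag{8}
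$$

which holds because the cross terms cancel. It is a form of Brahmagupta's identity, similar to those used to construct Golay complementary sequences. Raising the order of a zero at $1$ by repeated multiplication is the classical idea behind Prouhet's partitions.

*First statement.* Let $S,S'\subseteq\{0,\ldots,L-1\}$ have $M$ elements each, and write $S^*\equiv L-1-S$. Define two subsets of $\{0,\ldots,7L-1\}$, each with $6M$ elements:

$$
\begin{aligned}
\hat S&\equiv\big(S+L\{0,1,4\}\big)\cup\big(S'+L\{2,3,6\}\big),\\
\hat S'&\equiv\big((S')^*+L\{0,1,4\}\big)\cup\big(S^*+L\{2,3,6\}\big).
\end{aligned}
$$

With $Y\equiv y^M$ and $Z\equiv z^L$, put

$$
U\equiv1+YZ+Y^4Z^4,\qquad V\equiv Y^2Z^2+Y^3Z^3+Y^5Z^6.
$$

The six blocks occupy disjoint intervals. Counting the points which precede each block gives

$$
P_{\hat S}=UP_S+VP_{S'},\qquad P_{\hat S'}=y^{M-1}z^{L-1}\big(U\bar P_{S'}+V\bar P_S\big).
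$$

Direct expansion gives $|U|^2-|V|^2=W+\bar W$, where $W\equiv(Y-1)(Y^2Z^3+Y^3Z^4)$. By (8),

$$
D(\hat S,\hat S')=(W+\bar W)\,D(S,S').
$$

The factor $W+\bar W$ is nonzero and divisible by $y-1$.

Start from $S=\{0,\ldots,k-1\}$ and $S'=\{0,\ldots,k-2,k\}$, with $L=k+1$. Their diameters differ, so $D(S,S')\ne0$. After $r-1$ steps the sets have $k\cdot6^{r-1}$ elements, and $D$ is a nonzero multiple of $(y-1)^{r-1}$. The statement follows from (4).

*Second statement.* For $N\ge39$, consider the seven runs of consecutive integers

$$
[0,3),\ \ [6,9),\ \ [18,33),\ \ [36,N),\ \ [N+3,N+6),\ \ [N+9,N+18),\ \ [N+33,N+36).
$$

They contain $N$ points in total. Each run has at least three points, and at least three integers are missing between successive runs. Modify every run in one of two ways:

- To obtain $S$, move its first point two steps left and its last two points one step right.
- To obtain $S'$, move its first two points one step left and its last point two steps right.

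In both cases the points remain distinct and keep their order.

To a run $[\alpha,\beta)$ which is preceded by $i$ points, attach the start monomial $y^iz^\alpha$ and the end monomial $y^{i+\beta-\alpha}z^\beta$. Now let $U$ be the sum of the start monomials and $V$ the sum of the end monomials. Summing the geometric series within each run gives

$$
(1-yz)P_S=UA-V\overline{A'},\qquad(1-yz)P_{S'}=UA'-V\bar A,
$$

where

$$
A\equiv1+(1-yz)(z^{-2}-1),\qquad A'\equiv1+(1-y^2z^2)(z^{-1}-1).
$$

Applying (8) with $C=-\overline{A'}$ yields

$$
|1-yz|^2\,D(S,S')=\big(|U|^2-|V|^2\big)\big(|A|^2-|A'|^2\big). \tag{9}
$$

We check that both factors on the right are nonzero and vanish at $y=1$.

At $y=1$ we have $A=z^{-2}-z^{-1}+z=\overline{A'}$, so the second factor vanishes there. It is nonzero, because $y^2$ occurs in $|A'|^2$ but not in $|A|^2$.

For the first factor, put $G\equiv\{0,6,18,36\}$ and $H\equiv\{3,9,33\}$. The starts of the runs form $G\cup(N+H)$, and the ends form $H\cup(N+G)$. The multiset

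$$
H-G=\{\pm3,\pm3,\pm9,\pm15,\pm27,\pm33\}
$$

is symmetric. So the starts and the ends have the same distance multiset, and $|U|^2-|V|^2$ vanishes at $y=1$.

The distance $N+15$ occurs only between the starts $18,N+33$ and between the ends $3,N+18$. Hence the coefficient of $z^{N+15}$ in $|U|^2-|V|^2$ is $y^{N-9}-y^{N-6}\ne0$.

Finally, $y-1$ is prime and does not divide $|1-yz|^2$. By (9), $D(S,S')$ is a nonzero multiple of $(y-1)^2$, as required.

*Third statement.* We use the following theorem of Borwein, Erdélyi and Kós [2]. There is an absolute constant $C_1$ such that every polynomial $\sum_{j=0}^n\alpha_jy^j$ with $|\alpha_j|\le1$ and $\alpha_0\ne0$ has at most $C_1\sqrt{n(1-\log|\alpha_0|)}$ zeros at $1$, counted with multiplicity.

Suppose that some $h_d$ is nonzero. Its degree is at most $n$, and its coefficients are integers of absolute value at most $n$. Divide it by $n$ and by its lowest power of $y$. The cited theorem then bounds the order of its zero at $1$ by $C_1\sqrt{n(1+\log n)}$. For a suitable $C_0$ this is less than $r-1$. By Lemma 1, the states are not $r$-indistinguishable. ∎

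## 5 Conjecture

Theorem 1 decides for every $N$ whether ambiguities beyond reversal exist. Theorem 2 gives their largest size only for some $N$. The following statement extends the conjecture of [1] from binary strings to arbitrary states.

**Conjecture 1.** For every $N\ge2$, $\nu(N)=2^{\kappa(N)}$.

**Remark 4.** The restriction on $N$ enters the proof of Theorem 2 only through Lemma 3. It would therefore suffice to prove that lemma for all $N$.

Two questions about moments also remain open. The first is the true growth of the number of moments needed, since Theorem 3 leaves a gap between $\log N$ and $\sqrt{N\log N}$. The second is whether a bounded number of moments suffices when $N$ is prime. By Theorem 3, such a bound would have to be at least four.
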